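# Karmarkar as a Doubled Half-Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morshedi and Tapia (1987) showed that the Karmarkar algorithm and its affine-scaling variant each generate the same iterates as a successive linear programming (SLP) method in squared-slack variables. The methods must share a strictly feasible starting point and a radius that keeps the iterates positive. We give a short, complete proof that treats both variants at once. After a diagonal rescaling, the SLP subproblem is literally the Karmarkar subproblem with half the radius, and the SLP update doubles the step. The argument also applies to any norm, and to any positive power in place of the square. The original proof is already brief, so the gain is modest: we reach the same correspondence without its constraint-by-constraint calculation.

## 1. Preliminaries.

We work with the linear program

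$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=0,\quad e^Tx=1,\quad x\ge 0, \tag{1.1}$$

where $c,x\in\mathbb R^n$ and $e=(1,\dots,1)^T$. A feasible point is *strictly feasible* if $x>0$. Powers and roots of vectors are taken componentwise, and $\|\cdot\|$ is the 2-norm. No rank or nondegeneracy assumption is made.

Sections 2 and 3 state the two algorithms in the form used by Morshedi and Tapia. Section 4 proves their main result, Theorem 5.1 of their paper. The proof relies on no cited result.

## 2. The Karmarkar Algorithm.

For a strictly feasible $x$ and a radius $r\ge0$, put $D=\operatorname{diag}(x)$ and let $P(r)$ denote the subproblem

$$\begin{aligned}
\text{minimize}\quad & c^TDx' &\qquad&\text{(2.1a)}\\
\text{subject to}\quad & ADx'=0 &&\text{(2.1b)}\\
& e^Tx'=n &&\text{(2.1c)}\\
& \|e-x'\|\le r. &&\text{(2.1d)}
\end{aligned}$$

**Karmarkar Algorithm.** Starting from a strictly feasible $x=x_0$, repeat the following steps.

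1. Find a solution $\hat x$ of $P(\delta)$.
2. Form $\bar x=D\hat x$.
3. Replace $x$ by $\bar x/e^T\bar x$.

The *affine-scaling variant* uses $e^TDx'=1$ in place of (2.1c).

As in the original paper, the radius $\delta\ge0$ is chosen so that $\hat x$ is always positive. By (2.1d), every $\delta<1$ will do. Since $A\bar x=0$ by (2.1b), each iterate is then strictly feasible.

## 3. The Squared-Slack Variable SLP Method.

The second method substitutes $x=y^2$ in (1.1) and linearizes in $y$. For a strictly feasible $x$, put $y=\sqrt x$ and $E=\operatorname{diag}(y)$. The subproblem is

$$\begin{aligned}
\text{minimize}\quad & c^TEy' &\qquad&\text{(3.1a)}\\
\text{subject to}\quad & AEy'=0 &&\text{(3.1b)}\\
& e^TE^{-1}y'=n &&\text{(3.1c)}\\
& \|E^{-1}(y-y')\|\le \delta/2. &&\text{(3.1d)}
\end{aligned}$$

**Squared-Slack Variable SLP (SSV-SLP) Algorithm.** Starting from a strictly feasible $x=x_0$, repeat the following steps.

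1. Find a solution $\hat y$ of (3.1).
2. Form $\bar x=E(2\hat y-y)$.
3. Replace $x$ by $\bar x/e^T\bar x$.

Its *affine-scaling variant* uses $e^TEy'=1$ in place of (3.1c).

## 4. Equivalence Results.

A subproblem may have several solutions, for example when $c=0$. We therefore say that two algorithms *generate the same iterates* if every sequence of $x$ iterates available to one is available to the other. When the solutions are unique, this says that the two sequences are equal.

**THEOREM 4.1** (Morshedi and Tapia). *Take a common strictly feasible $x_0$ and a common $\delta$, chosen as in Section 2. Then the Karmarkar algorithm and the SSV-SLP algorithm generate the same iterates. So do their affine-scaling variants.*

*Proof.* Let both algorithms be at the same strictly feasible $x$, and write $y'=Eu$. Since $E^2=D$ and $y=Ee$, problem (3.1) in either variant becomes, symbol for symbol, $P(\delta/2)$ in the unknown $u$. The SSV-SLP update becomes $\bar x=D(2\hat u-e)$.

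Because $De=x$ is feasible, $e$ satisfies the equality constraints of $P(r)$. So $P(r)$ minimizes a linear function over the ball of radius $r$ about $e$ in a fixed affine space through $e$. Doubling the radius therefore doubles the optimal steps from $e$:

$$\hat u \text{ solves } P(\delta/2)\quad\Longleftrightarrow\quad \hat x=2\hat u-e \text{ solves } P(\delta).$$

Hence the same vectors $\bar x=D\hat x$ are available to both algorithms. They are normalized in the same way, and induction completes the proof. ∎

**Remark.** The only property of the norm used here is homogeneity. The theorem thus holds for any norm, and for radii that vary with the iteration, provided both algorithms make the same choices and $\hat x$ stays positive.

**Remark.** The doubling argument needs only that the equality constraints are affine and hold at $e$. Consider a program with constraints $Ax=b$, $x\ge0$ and a strictly feasible starting point. Put $b$ on the right of (2.1b) and (3.1b), delete (2.1c) and (3.1c), and take $\bar x$ itself as the next iterate. The proof applies unchanged. This gives the third equivalence noted by Morshedi and Tapia (their Section 9), for the method of Barnes (1986) and of Vanderbei, Meketon and Freedman (1986).

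## 5. The Role of the Square.

The number 2 enters the proof once to halve the radius and once to double the step. These effects cancel for other exponents too.

Fix $p>0$, and put $y=x^{1/p}$, $E=\operatorname{diag}(y)$ and $G=E^{p-1}$. The Taylor linearization of $(y')^p$ at $y$ is $x+pG(y'-y)$. Accordingly, define the *$p$-th power SLP algorithm* by the subproblem

$$\text{minimize } c^TGy' \quad\text{subject to}\quad AGy'=0,\quad e^TE^{-1}y'=n,\quad \|E^{-1}(y-y')\|\le\delta/p, \tag{5.1}$$

followed by $\bar x=x+pG(\hat y-y)$ and the normalization $\bar x/e^T\bar x$. Its affine-scaling variant uses $e^TGy'=1$ as the second constraint. For $p=2$ these are the algorithms of Section 3.

**PROPOSITION 5.1.** *Under the assumptions of Theorem 4.1, and for every $p>0$, the $p$-th power SLP algorithm and the Karmarkar algorithm generate the same iterates. So do their affine-scaling variants.*

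*Proof.* Since $GE=D$, writing $y'=Eu$ turns (5.1) into $P(\delta/p)$ and the update into $\bar x=D\big(e+p(\hat u-e)\big)$. Dilation about $e$ by the factor $p$ carries the solutions of $P(\delta/p)$ onto those of $P(\delta)$. The rest is as in Theorem 4.1. ∎

Thus the equivalence is not special to squares. It comes from measuring the step in relative terms and linearizing the update.

## 6. General Comments on the Two Proofs.

The only earlier proof of Theorem 4.1 known to us is that of Morshedi and Tapia. It is a single sentence, which asserts the relation

$$\hat x=E^{-1}(2\hat y-y) \tag{6.1}$$

and leaves its verification to the reader. To verify it directly, one sets $x'=E^{-1}(2y'-y)$ and computes

$$\begin{aligned}
c^TDx'&=2c^TEy'-c^Tx, &\qquad ADx'&=2AEy'-Ax,\\
e^Tx'&=2e^TE^{-1}y'-n, & e^TDx'&=2e^TEy'-e^Tx,\\
e-x'&=2E^{-1}(y-y').
\end{aligned}$$

One must then account for the factor and the constant term in each identity, to see that the objectives have the same minimizers and that each pair of constraints is equivalent.

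The proof in Section 4 needs none of this arithmetic. The substitution $y'=Eu$ introduces no factors of 2 and no constant terms, so the objective and the equality constraints match on sight. Only the radius differs, and one fact about balls settles that for both variants.

We claim no more simplification than this. Our proof is longer than the original sentence, and should be compared with that sentence together with its verification. Nor is the correspondence new, since our rescaling and doubling compose to (6.1).

No proof could produce a different correspondence. If $\hat x$ and $\hat y$ lead to the same next iterate, then $\hat x=tE^{-1}(2\hat y-y)$ for some scalar $t$. Multiplying by $e^T$, or by $e^TD$ in the affine-scaling variant, gives $t=1$. Thus (6.1) is itself a restatement of the theorem.

Morshedi and Tapia also state convergence results for methods based on successive quadratic programming. These are independent of the equivalence theorem, and we do not treat them.

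## 7. A Historical Overview.

Squared-slack variables were used by Valentine (1937) in the calculus of variations and by Klein (1955) in linear programming. Rescaling so that the current point becomes $e$, and then optimizing over a ball, goes back to Dikin (1967) and Karmarkar (1984). That the optimal step is proportional to the radius is standard, and is visible in Karmarkar's projected-gradient formula. We have only applied these two devices to the slack variables.

Theorem 4.1, the SSV-SLP algorithm and relation (6.1) are due to Morshedi and Tapia (1987), whose Section 10 also factors the affine and projective scalings into elementary transformations. Different classical interpretations of the Karmarkar algorithm, as a Newton method for a logarithmic barrier function, were given by Gill, Murray, Saunders, Tomlin and Wright (1986) and by Bayer and Lagarias (1991).

Evtushenko and Zhadan (1994) derive families of interior methods from general changes of variable that remove the sign constraints. The idea of looking beyond the square, as in Section 5, is therefore not ours. More recently, Ding and Wright (2023) have related quadratic programming steps in squared variables to primal-dual interior-point methods.
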